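# When Does the Defense Stand Down? Self-Sustained Silence in the Multiclass Mean-Field Game for IoBT Misinformation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the aftermath of an attack is studied in the mean-field game that Abuzainab and Saad introduced for misinformation in the Internet of Battlefield Things (IoBT). A node that inspects information stops transmitting, which lowers the quality of information (QoI) of its neighbors. Inspection can therefore sustain itself when nothing is left to detect. Each node's target is taken to be the QoI of a fully active network. First, $k$-regular networks of identical nodes that never reject true information are considered. The attack-free equilibrium is shown to be unique for all horizons if and only if repeated planning always restores full activity once misinformation has died out. For a delay parameter $\delta\ge(\sqrt7-1)/2$, this happens exactly when $k\le 9\kappa\delta(1-\delta)$, where $\kappa$ is the weight of delay in the QoI. Then, for arbitrary classes and detectors with a common delay, the threshold for recovery is located up to absolute constants by a tail index of the degree distribution. Above either threshold, long-horizon games have several equilibria under weak attacks. Finally, for perfect and cheap detectors, long enough planning windows and large infection costs, one transient attack is shown to keep a quarter of the links silent forever in every equilibrium.

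## I. Introduction

A defense against misinformation must start when an attack arrives and stop when the attack is over. Abuzainab and Saad [1] address the first requirement with a multiclass mean-field game in which each IoBT node chooses how often to inspect what it receives. Their model has a latent state for nodes that are inspecting true information, and a QoI that grows with the number of transmitting neighbors. In their protocol, the nodes solve the game again in every time window, starting from the state that the previous window left. We ask the complementary question: *does this defense ever stand down?*

The question is closely tied to uniqueness of the mean-field equilibrium (MFE), which is left open in [1]. General uniqueness theorems require monotonicity, a short horizon, or small data [2]–[4], and examples without uniqueness appear in [4], [5]. The closest results we know are those of Hajek and Livesay [6] and Bayraktar and Zhang [7]. They find the exact threshold for uniqueness at all horizons in a symmetric two-state game with a separable cost; see also [8]. Verification as a network game with assumed complementarities is studied in [9], and hysteresis in protective behavior is known for imitation dynamics [10].

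However, these results do not decide the question. In [6], [7], the equilibrium equations are Hamiltonian, the threshold is visible in the linearization, and it is also the point at which new steady states appear. In the IoBT game, the cost is not separable, and the linearized best response at the fully active state vanishes for all parameters. We will see that the steady states also give the wrong threshold.

The main contribution of this paper is an answer to this question, for nodes that target the QoI of a fully active network. In particular:

- For identical nodes that never reject true information, we prove that standing down is equivalent to uniqueness of the attack-free MFE at all horizons. The threshold is exactly $k=9\kappa\delta(1-\delta)$ when $\delta\ge(\sqrt7-1)/2$, and we bracket it within a factor $1.28$ for the other delays (Theorem 1). The constant comes from an invariant curve of the forward-backward equations.
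- For arbitrary classes and detectors with a common delay, we locate the threshold for standing down up to absolute constants (Theorem 2). It depends on a tail index of the degrees, and not on the second moment that governs epidemics [11].
- Above either threshold, we show that the full game of [1] has several equilibria for long horizons and weak attacks (Corollary 1).
- For perfect and cheap detectors, long enough windows and large infection costs, we show that a transient attack causes permanent silence, whichever equilibria are played (Theorem 3).

We use the shooting method, as in [6], [7], and comparison arguments familiar from submodular mean-field games [12]. All results concern the mean-field game.

Section II recalls the model. Section III derives the sharp threshold. Section IV treats general networks and transient attacks. Section V gives numerical examples, and Section VI concludes.

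## II. System Model

### A. Epidemic Model

There are finitely many classes $j$. Class $j$ has degree $k_j\in\{1,\dots,K_{\max}\}$, and a random link points to it with probability $w_j>0$. A node is susceptible ($S$), exposed ($E$), latent ($L$), or infected ($I$). With $m_j^l$ the proportion of class $j$ in state $l$, let

$$\Theta=\sum_j w_jm_j^I,\qquad \eta=\sum_jw_jm^S_j,\qquad Y=1-\eta .$$

We drop the index $j$ when no confusion arises. The attacker injects at rate $\lambda\in[0,1]$. False and true information arrive at rates $R=\lambda+k\Theta$ and $L=(1-\lambda)(1-\Theta)^k$. A susceptible node inspects with probability $\sigma\in[0,1]$. Inspection ends at rate $\mu=1-\delta$, where $0<\delta<1$. It accepts false information with probability $\beta^E$ and true information with probability $\beta^L$. Infected nodes recover at rate $\nu>0$. Thus,

$$\begin{aligned}(m^E)'&=\sigma Rm^S-\mu m^E,\qquad (m^L)'=\sigma Lm^S-\mu m^L,\\ (m^I)'&=(1-\sigma)Rm^S+\beta^E\mu m^E-\nu m^I,\end{aligned}\tag{1}$$

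and $m^S=1-m^E-m^L-m^I$. This follows the transition diagram of [1]. The equation for $m^S$ printed there agrees with it when $R+L=1$, and in particular when $\lambda=\Theta=0$.

### B. Cost Functions

With $F=\lambda(k\eta-1)-k\Theta$ and $\kappa>0$, the expected QoI of a susceptible node is

$$Q=(1-\sigma)\big[L(k\eta+1)+F\big]+\sigma\big[\beta^LL(k\eta+1-\kappa\delta)+\beta^E(F-\kappa\delta(1-L))\big].$$

As in [1], the running cost is $(Q-Q_T)^2$ in $S$, $c\ge0$ in $I$, and zero in $E$ and $L$. The Hamilton-Jacobi (HJ) equations are

$$\begin{aligned}-(u^S)'&=\min_{\sigma\in[0,1]}\big\{(Q-Q_T)^2+\sigma R(u^E-u^S)+\sigma L(u^L-u^S)+(1-\sigma)R(u^I-u^S)\big\},\\ -(u^E)'&=\mu\big(\beta^Eu^I+(1-\beta^E)u^S-u^E\big),\\ -(u^L)'&=\mu(u^S-u^L),\qquad -(u^I)'=c+\nu(u^S-u^I),\end{aligned}\tag{2}$$

with $u(T)=0$. An MFE is a solution of (1)–(2) in which $\sigma$ attains the minimum almost everywhere.

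**Throughout, $Q_T=k+1$.** This is the QoI of a node in a fully active network without attack. The simulations of [1] use $Q_T=k$. With that target, nodes in such a network inspect merely to lower their QoI, so full activity is not a rest state.

## III. The IoBT Mean-Field Game After the Attack

### A. Game Formulation

A *run* is a sequence of MFEs on the windows $[nT,(n+1)T]$, each starting where the previous one ends. A run is *post-attack* if all $\lambda_j=0$ and $\Theta(t)\to0$. The second condition follows from the first when $\nu_{\min}=\min_j\nu_j>K_{\max}$. Indeed, $\sum_jw_j(m^E_j+m^I_j)$ then decreases at rate at least $(\nu_{\min}-K_{\max})\Theta$, and $\Theta$ is Lipschitz. We say that the network **stands down** if, for every $T$, every post-attack run has $Y(t)\to0$.

A state, MFE, or run is *clean* if $\lambda_j=m_j^E=m_j^I=0$ for all $j$. In that case $Y$ is the fraction of links that point to a latent, and hence silent, node. Define

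$$b=(1-\beta^L)(k+1)+\beta^L\kappa\delta,\qquad C=\frac{k}{\mu b},\qquad \theta(Y)=1-\frac{(1-\beta^L)k}{b}\,Y,\tag{3}$$

so that $1-Y\le\theta(Y)\le1$ and $\theta(Y)>0$. Let

$$y=1-m^S,\qquad v=\frac{\sigma}{\mu},\qquad M=\frac1\mu\ge1,\qquad r=\frac{u^S-u^L}{2\mu b^2}.$$

In a clean state, $Q_T-Q=\mu b\,(CY+\theta v)$. Hence (1)–(2) become

$$y'=\mu\big[v(1-y)-y\big],\qquad Y=\sum_jw_jy_j,\tag{4}$$

$$-r'=\mu\big[G(Y,r)-r\big],\qquad r(T)=0,\qquad G(Y,r)=\min_{0\le v\le M}\Big\{\tfrac12(CY+\theta v)^2-vr\Big\}.\tag{5}$$

The best response is

$$v=\big[(r-\theta CY)/\theta^2\big]_0^M,\tag{6}$$

where $[\,\cdot\,]_0^M$ is projection onto $[0,M]$. The quantity $CY+\theta v$ is nonnegative and nondecreasing in $Y$. So $G$ is nondecreasing in $Y$, and $r\ge0$. From the all-susceptible state, $Y\equiv r\equiv v\equiv0$ is an MFE with zero cost, which we call *trust*.

We construct other equilibria with the following *sweep* $\Psi$. Given a path $(\Theta,\eta)$, solve (2) backward. Then solve (1) forward, evaluating the best response at the values just found and at the *new* mean field. Where the best response is Lipschitz, $\Psi$ is continuous and has equi-Lipschitz outputs. By Schauder's theorem, every nonempty closed convex set of such paths that $\Psi$ maps into itself contains the mean field of an MFE.

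**Proposition 1.** *The game has the following properties.*

1. *An MFE exists from every initial state.*
2. *Fix $T$ and all parameters except the $\lambda_j$. Suppose that $\lambda_j\le\varepsilon$ and $\Theta\le\varepsilon$, with $\varepsilon$ small. Then the best response is unique and Lipschitz in $(\Theta,\eta,u)$, and (5) and (6) hold with errors $O(\varepsilon)$. If also every $m_j^E\le\varepsilon$, then (4) holds with error $O(\varepsilon)$.*

*Proof.* See Appendix A. ∎

### B. Mean-Field Equilibrium and the Sharp Threshold

**Theorem 1.** *Suppose that $\beta_j^L=1$ and $\delta_j=\delta$ for all $j$.*

1. *If $K_{\max}\le9\kappa\delta(1-\delta)$, then, for any degree distribution, the network stands down, and trust is the only clean MFE from the all-susceptible state for every $T$.*
2. *There is a number $C^*(\delta)$ with*
$$\max\{9,\,6(2-\delta)\}\le C^*(\delta)\le\max\{9,\,(5+\sqrt7)(2-\delta)\}\tag{7}$$
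*such that, for a single class of degree $k$, the following are equivalent:*
   - *(a) $k\le C^*(\delta)\,\kappa\delta(1-\delta)$;*
   - *(b) for every $T$, trust is the only clean MFE from the all-susceptible state;*
   - *(c) for every $T$, the clean MFE from every clean state is unique;*
   - *(d) the network stands down.*

*In particular, $C^*(\delta)=9$ for $\delta\ge(\sqrt7-1)/2$. If (a) fails, then for all large $T$ every clean state starts a clean run in which $Y>6/C$, except during intervals at the ends of each window whose lengths do not depend on $T$.*

*Proof.* Here $\theta\equiv1$ and $C_j=k_j/(\kappa\delta(1-\delta))$. We use the backward time $\tau=\mu(T-t)$, denoted by a dot, and set

$$g(\rho,r)=\min_{0\le v\le M}\Big\{\tfrac12(\rho+v)^2-vr\Big\},\qquad v(\rho,r)=[r-\rho]_0^M .$$

For one class, with $\rho=CY$, equations (4)–(5) read

$$\dot\rho=\rho-v(C-\rho),\qquad \dot r=g(\rho,r)-r .\tag{8}$$

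An *orbit* is the solution of (8) from $(p,0)$, with $0<p\le C$, followed while $0\le\rho\le C$. The clean MFEs other than trust are exactly the initial segments of orbits. An orbit *turns* if $\dot\rho<0$ somewhere on it. We need two lemmas.

**Lemma 1.** *With any number of classes, if all $C_j\le9$, then every clean MFE has either $Y\equiv0$ or $Y'<0$ on $[0,T]$.*

*Proof.* See Appendix B. ∎

**Lemma 2.** *Consider one class, and regard $C>0$ as a real parameter.*

1. *If no orbit turns, then the clean MFE is unique for every $T$ and every clean state. It has $Y\equiv0$ or $Y(T)<Y(0)$.*
2. *If some orbit turns, then for all large $T$ every clean state admits an MFE with $Y>6/C$ outside end intervals whose lengths do not depend on $T$.*
3. *Some orbit turns if and only if $C>C^*(\delta)$, for a number $C^*(\delta)$ satisfying (7).*

*Proof.* See Appendix C. ∎

Suppose that every clean MFE has $Y\equiv0$ or $Y(T)<Y(0)$. Then trust is the only clean MFE with $Y(0)=0$. We claim that the network also stands down.

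In a post-attack run, $m_j^E\to0$ by (1). By Proposition 1 and the Arzelà–Ascoli theorem, every sequence of windows going to infinity has a subsequence that converges uniformly to a clean MFE. Let $Y^*=\limsup_nY(nT)$, and choose windows whose final values tend to $Y^*$. Their limit has $Y(T)=Y^*\ge Y(0)$, so $Y^*=0$. Every limit of windows therefore has $Y(0)=0$ and is trust. Hence $Y(t)\to0$.

With Lemma 1, this proves part 1. With Lemma 2, it shows that (a) implies (b), (c), and (d). If (a) fails, the MFE in Lemma 2(2) contradicts (b) and (c). Playing such an MFE in every window gives the stated run and contradicts (d). Finally, $(5+\sqrt7)(2-\delta)\le9$ exactly when $\delta\ge(\sqrt7-1)/2$. ∎

**Remark 1.** The constant $9$ has a geometric origin. Where $0<v<M$, the curve $(1-Y)r=2$ is invariant under (8). As $p\to0$, orbits start to inspect at a point that tends to $(\rho,r)=(6,6)$. This point lies on the curve exactly when $C=9$.

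**Remark 2.** Steady states predict a different threshold. A rest point of (8) with $0<v<M$ satisfies $v=\rho-2$ and $\rho^2-(C+1)\rho+2C=0$. For $C\ge3+2\sqrt2\approx5.83$, the smaller root has $0<v\le\sqrt2$. Thus, for $\delta\ge(\sqrt7-1)/2$ and $3+2\sqrt2\le C\le9$, silent steady states exist, although the clean MFE is always unique and the network stands down.

## IV. On General Networks and Transient Attacks

### A. Arbitrary Classes and Detectors

We now allow any $\beta_j^L,\beta_j^E\in[0,1]$. With $C_j$ as in (3), define

$$\Lambda=\max_{s>0}\ s\sum_{j:\,C_j\ge s}w_j .\tag{9}$$

**Theorem 2.**

1. *If $\Lambda\le0.47$, then the network stands down, and trust is the only clean MFE from the all-susceptible state for every $T$.*
2. *Suppose that $\delta_j=\delta$ for all $j$, that $\Lambda\ge20$, and that $\mu T\ge2$. Let $W$ be the sum in (9) at a maximizing $s$. Then every clean state admits an MFE with $Y(t)\ge\frac W2(1-e^{-2\mu t})$ for $t\le T-\frac1{2\mu}$. In particular, the network does not stand down.*

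*Proof.* See Appendix D. ∎

The silent equilibria survive when an attacker is present. This answers the uniqueness question of [1] in the negative for the target $Q_T=k+1$.

**Corollary 1.** *Assume either the hypotheses of Theorem 2(2), or the single-class setting of Theorem 1 with $C>C^*(\delta)$ and $T$ large. Then, for all sufficiently small attack rates $\lambda_j\ge0$, the game (1)–(2) has at least two MFEs from the all-susceptible state.*

*Proof.* See Appendix E. ∎

### B. Permanent Silence After a Transient Attack

The silent runs above depend on which equilibrium is played. When inspection is cheap, an attacker can force silence. Let $D=\sum_jw_j(m_j^E+m_j^L)$ be the fraction of links that point to an inspecting node.

**Theorem 3.** *Suppose that $\beta_j^L=1$ and $\beta_j^E=0$ for all $j$, and that*

$$K:=\min_j\frac{k_j}{\kappa\delta_j}\ge100,\qquad KT>\max\Big\{22,\ \frac{11K_{\max}}{\nu_{\min}}\Big\}.$$

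*Start from the all-susceptible state. Let the attacker use any fixed rates $\lambda_j\in(0,1]$ during the first $n$ windows, where $nT\ge1/2$, and then stop. There is $c_0$ such that, if all $c_j\ge c_0$, then in every run $\Theta(t)\to0$ exponentially, while $D(t)\ge1/4$ for all $t\ge nT$.*

*Proof.* See Appendix F. ∎

## V. Numerical Examples

The following values are evaluations of the theorems, not simulations.

*Regular networks.* Let $\beta^L=1$, $\kappa=10$, and $\delta=0.9$. The network stands down exactly when $k\le8$. For $k=6,7,8$, it does so despite having silent steady states. With $\delta=0.3$ instead, it stands down for $k\le21$ and does not for $k\ge28$.

*The degree distribution of [1].* The degrees $1,10,15,20$ have probabilities $0.4,0.3,0.2,0.1$. Take $\beta^L=0.8$, $\delta=0.9$, and $\kappa=1$ in every class. The classes of degree at least $10$ have $C_j>34$ and carry $20/21$ of the links. Hence $\Lambda>32$, and the network does not stand down.

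*Scale-free networks.* Let $\beta^L=1$, let $\delta$ be common, and let $P(k)\propto k^{-\gamma}$ on $\{1,\dots,K_{\max}\}$. Then

$$\Lambda=\frac{H}{\kappa\delta(1-\delta)},\qquad H=\max_k\ \frac{k\sum_{i\ge k}iP(i)}{\langle k\rangle}.$$

For $2<\gamma<3$, $H$ has order $K_{\max}^{3-\gamma}$. So for any fixed $\kappa$ and $\delta$, the network fails to stand down once $K_{\max}$ is large. For $\gamma=3$, we have $H\le2$. If $\kappa\delta(1-\delta)\ge4.3$, the network then stands down for every $K_{\max}$, although $\langle k^2\rangle/\langle k\rangle$ diverges.

## VI. Conclusion

We have studied whether the IoBT defense of [1] stops when the attack does, for nodes that target the QoI of a fully active network. For identical nodes that never reject true information, standing down is equivalent to uniqueness of the attack-free equilibrium, and the threshold is explicit for long delays. For general classes with a common delay, the threshold is determined up to constants by the index $\Lambda$. The exact multiclass threshold remains open.

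The silence arises because a latent node pays nothing while its neighbors lose QoI. Charging latent nodes $k^2$ per unit time removes it from the clean game, since then $u^S\le u^L$ and no node inspects.

## Appendix A: Proof of Proposition 1

1) We use a standard regularization; related existence results are in [2], [13]. Add $\varepsilon\sigma^2$ to the cost in $S$. The best response becomes Lipschitz, so $\Psi$ has a fixed point.

As $\varepsilon\to0$ along a subsequence, the equi-Lipschitz paths $(m,u)$ converge uniformly, and $\sigma$ converges weakly. Equations (1) are affine in $\sigma$, so they pass to the limit. The objective in (2) is convex in $\sigma$, so its time integral is weakly lower semicontinuous. Hence the limiting $\sigma$ is a minimizer almost everywhere.

2) The values $u$ are bounded. Also, $R$, $1-L$, and $F$ are $O(\varepsilon)$. So the objective in (2) is a quadratic in $\sigma$ whose coefficients are within $O(\varepsilon)$ of the clean ones. The clean leading coefficient is at least $b^2\theta(1)^2>0$. This gives the claims on (5), (6), and the best response. The claim on (4) follows from (1) and $m_j^I\le\Theta/w_j$. ∎

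## Appendix B: Proof of Lemma 1

We first record three facts about a solution of $\dot r=g(\rho,r)-r$ with $r(0)=0$ and $\rho(0)=p>0$.

**(F1)** *We have $\dot r>0$ as long as $\dot\rho\ge0$.* Indeed, $g_\rho=\rho+v$ and $g_r=-v$. So $\ddot r=(\rho+v)\dot\rho-(1+v)\dot r$, with $\dot r(0)=p^2/2$.

**(F2)** *If $v>0$ and $\dot r>0$, then $\rho>v+2$.* Indeed, $r\ge\rho+v$, so
$$\dot r=\tfrac12(\rho+v)^2-(1+v)r\le\tfrac12(\rho+v)(\rho-v-2).$$

**(F3)** *Suppose that $\dot\rho=\rho$ until $r$ first meets $\rho$. Then they meet at a value $\rho_0>6$, and $\rho_0\to6$ as $p\to0$.* Indeed, until then $r=(\rho^2-p^3/\rho)/6$, so $\rho_0^3-6\rho_0^2=p^3$.

Now take a clean MFE. If $Y(T)=0$, then $Y\equiv0$, because $Y'\ge-\mu Y$. Otherwise, $\dot Y>0$ at $\tau=0$. Suppose that $\dot Y$ has a first zero $\tau_1$. On $[0,\tau_1]$, set $\rho=9Y$, let $r$ solve $\dot r=g(\rho,r)-r$ with $r(0)=0$, and put $v=v(\rho,r)$. By (F1), $g(\rho,r)>r\ge0$.

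*Comparison with each class.* Let $a=C_j/9\le1$. Testing with the control $av$ gives
$$g(a\rho,ar)\le a^2g(\rho,r)\le a\,g(\rho,r).$$
So $ar$ is a supersolution of the equation for $r_j$. Hence $r_j\le ar$ and $v_j\le[a(r-\rho)]_0^M\le v$. With $x=1-Y$, equation (4) now gives $\dot x\le(1+v)x-1$.

*The invariant.* Let $P=xr$. Then $\dot P\le-r+\frac12x(\rho+v)^2$. Where $r\ge\rho$, we have $\rho+v\le r$, and therefore

$$\dot P\le\tfrac r2\,(P-2).\tag{10}$$

*Contradiction.* At $\tau_1$, we have $(1+v)x\ge1$, so $v>0$. By (F2),
$$P(\tau_1)\ge x(\rho+v)>2(1+v)x\ge2 .$$
Let $\tau_2<\tau_1$ be the last time at which $r=\rho$. All $v_j$ vanish until $r$ first meets $\rho$, so (F3) gives $\rho(\tau_2)>6$. Thus $P(\tau_2)=\rho(1-\rho/9)<2$. Inequality (10) keeps $P<2$ on $[\tau_2,\tau_1]$, which is a contradiction. ∎

## Appendix C: Proof of Lemma 2

**1)** Every orbit has $\dot\rho\ge0$, with strict inequality at $\tau=0$. This gives $Y(T)<Y(0)$, and it shows that only trust has $Y(0)=0$.

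By (F1), each orbit is the graph of a nondecreasing function $\rho=\Phi(r)$. Take two orbits with $p_1<p_2$. If their graphs met, one would be a time shift of the other. This is impossible, because $r=0$ only at $\tau=0$. So $\Phi_1<\Phi_2$ on their common domain.

Suppose that $d=\rho_2-\rho_1$ has a first zero $\tau^*$. Then $r_1>r_2$ at $\tau^*$, since otherwise
$$\rho_1=\Phi_1(r_1)<\Phi_2(r_1)\le\Phi_2(r_2)=\rho_2 .$$
The right side of the first equation in (8) is nonincreasing in $r$ and Lipschitz in $\rho$. So $\dot d\ge-Bd$ just before $\tau^*$, for some constant $B$, and $d$ cannot vanish. Distinct orbits therefore give distinct initial states for each $T$.

**2)** Take an orbit that turns. Let $\tau_1$ be the first zero of $\dot\rho$, and let $(\rho_1,r_1)$ be the point reached. There $v=v_1:=\rho_1/(C-\rho_1)\in(0,M]$ and $r_1\ge\rho_1+v_1$. By (F1)–(F3), we have $\dot r>0$, $\rho_1>v_1+2$, and $\rho_1>6$.

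On the line $r-\rho=v_1$, equations (8) give
$$\dot r-\dot\rho=\tfrac12(\rho-v_1-2)^2+(1+v_1)(\rho_1-v_1-2)>0 .$$
Hence $r-\rho>v_1$ after $\tau_1$. If $v_1=M$, then $v\equiv M$ and $\rho\equiv\rho_1$ afterwards, and the orbit does not turn. So $v_1<M$. After $\tau_1$, we then have $v>v_1$ and
$$\dot\rho<(1+v_1)(\rho-\rho_1).$$
Thus $\rho$ reaches $0$ at a finite time $\tau_2$.

For $\mu T\ge\tau_2$, insert a constant segment at $(\rho_1,r_1)$ of length $\mu T-\tau_2$. The resulting *padded pair* $(\underline\rho,\underline r)$ satisfies the first equation in (8), and $\dot{\underline r}\le g(\underline\rho,\underline r)-\underline r$. Also, $\underline\rho=0$ at $t=0$.

Consider the game with any parameter $C'\ge C$, in the variable $\rho=C'Y$. If the input of $\Psi$ is at least $\underline\rho$, backward comparison gives $r\ge\underline r$. The forward drift $v(\rho,r)(C'-\rho)-\rho$ is nondecreasing in $r$ and $C'$. So the output is at least $\underline\rho$, from any clean state. Hence there is an MFE with $\rho\ge\underline\rho$. Taking $C'=C$ proves the claim.

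**3)** For $C'\ge C$, the last paragraph gives an MFE other than trust from the all-susceptible state. By part 1, some orbit turns for $C'$. Turning is also an open condition in $C$, by continuous dependence. So the set of $C$ for which some orbit turns has the form $(C^*,\infty)$.

Lemma 1 gives $C^*\ge9$. A turning orbit has $C=\rho_1(1+1/v_1)>6(1+\mu)$. This proves the lower bound in (7).

For the upper bound, let $\bar\rho=5+\sqrt7$. Suppose that $C>9$ and $C\ge\bar\rho(1+\mu)$, and that no orbit turns. Let $P=(1-\rho/9)r$. Where $0\le r-\rho\le M$, equations (8) give

$$\dot r=r\big(\rho-1-\tfrac r2\big),\qquad \dot P=\tfrac r2(P-2)+\tfrac{C-9}9\,rv .\tag{11}$$

The solution through $(6,6)$ has $\dot\rho=6$, $\dot r=12$, and $P=2$. Shortly afterwards, it satisfies
$$0<r-\rho<M,\qquad 6<\rho<\bar\rho,\qquad P>2 .$$
By (F3) and continuous dependence, some orbit satisfies these inequalities at some time. We follow that orbit while $\rho<\bar\rho$.

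The inequality $r>\rho$ persists, because $\dot r-\dot\rho=\rho(\rho-4)/2>0$ on $r=\rho$. Since $\dot\rho\ge0$, we also have $v\le\rho/(C-\rho)<M$. So (11) applies, and $P-2$ grows at least exponentially. On the other hand, (F1) and (11) give
$$P<2(1-\rho/9)(\rho-1).$$
The right side is bounded, and it equals $2$ at $\rho=\bar\rho$. The orbit can therefore neither reach $\bar\rho$ nor stay below it forever. This contradiction proves (7). ∎

## Appendix D: Proof of Theorem 2

**1)** Suppose that $Y\le Y^*$ on a window, and let $s=C_jY^*<1$. Taking $v=0$ in (5) gives $r_j\le s^2/2$. By (3), $\theta_j\ge1-s$. So (6) gives
$$v_j\le \bar v:=\frac{s^2}{2(1-s)^2}.$$
Define $\varphi(s)=\bar v/(1+\bar v)=s^2/(s^2+2(1-s)^2)$ for $s<1$, and $\varphi(s)=1$ for $s\ge1$.

For a clean MFE from the all-susceptible state, take $Y^*=\max Y$. Then (4) gives $y_j\le\varphi(C_jY^*)$.

For a post-attack run, take $Y^*=\limsup Y$. By Proposition 1, the bound on $v_j$ holds in late windows, with any larger number in place of $Y^*$ and with a vanishing error. Since $\varphi$ is continuous, $\limsup y_j\le\varphi(C_jY^*)$.

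In either case, if $Y^*>0$, then
$$Y^*\le\sum_jw_j\varphi(C_jY^*)=\int_0^1\varphi'(s)\sum_{j:\,C_j\ge s/Y^*}w_j\,ds\le\Lambda Y^*\int_0^1\frac{\varphi'(s)}s\,ds .$$
Integration by parts and the substitution $z=s/(1-s)$ show that the last integral is
$$1+\int_0^\infty\frac{dz}{z^2+2}=1+\frac{\pi}{\sqrt8}<\frac1{0.47}.$$
Hence $Y^*=0$.

**2)** Measure time in units of $1/\mu$, so that $T\ge2$, and put $t_1=T-\frac12$. Let $J$ be the set of classes in the maximizing sum (9). Then $A_j:=C_jW\ge20$ for $j\in J$. Define
$$\ell(t)=\tfrac W2(1-e^{-2t})\quad(t\le t_1),\qquad \ell(t)=\ell(t_1)e^{-(t-t_1)}\quad(t\ge t_1).$$

*Backward step.* Fix $j\in J$. Let $r$ solve (5) with $Y=\ell$, and write $\rho=C\ell$, $\theta=\theta(\ell)\ge\frac12$, and $\Delta=r-\theta\rho-1$. We claim that $\Delta>0$ on $[0,t_1]$.

Minimizing over all $v\ge0$ gives $G\ge\frac12\rho^2-\frac12(r/\theta-\rho)_+^2$. So $G\ge\frac12\rho^2-2$ wherever $\Delta\le0$. At a zero of $\Delta$, therefore,
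$$-\Delta'\ge\tfrac12\rho^2-\rho-3+(\theta\rho)',\qquad(\theta\rho)'=(2\theta-1)\rho' .$$
The right side of the inequality is positive in each of the following cases.

- For $t\ge t_1$, we have $\rho(t_1)\ge10(1-e^{-3})>9.5$, so $\rho>5.7$. Also $(\theta\rho)'\ge-\rho$, and $\frac12\rho^2-2\rho-3>0$.
- For $t\le t_1$ and $\rho\ge4$, we have $(\theta\rho)'\ge0$ and $\frac12\rho^2-\rho-3>0$.
- For $t\le t_1$ and $\rho<4$, we have $\rho'=A_j-2\rho$ and $2\theta-1\ge1-2\ell\ge1-2\rho/A_j$. So $(\theta\rho)'\ge A_j(1-2\rho/A_j)^2\ge7.2$, while $\frac12\rho^2-\rho-3\ge-3.5$.

Thus, if $\Delta\ge0$ at some time, then $\Delta>0$ at all earlier times. If $\Delta(t_1)\le0$, then $\Delta<0$ on $(t_1,T]$. In that case,
$$r(t_1)\ge\int_0^{1/2}e^{-z}\Big(\tfrac12\rho(t_1)^2e^{-2z}-2\Big)dz\ge0.129\,\rho(t_1)^2-0.79>\rho(t_1)+1,$$
which is a contradiction. This proves the claim.

By continuity and the monotonicity of $G$, there is $\zeta>0$ such that every input $Y\ge\ell-\zeta$ gives $r_j\ge\theta_j(\ell)C_j\ell+1$ on $[0,t_1]$, for all $j\in J$.

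*Forward step.* Let $\hat Y$ be the output of $\Psi$ for such an input. The function $Y\theta_j(Y)$ is increasing on $[0,\frac12]$. So whenever $t\le t_1$ and $\hat Y\le\ell$, formula (6) gives $v_j\ge1$ for $j\in J$. At those times,
$$\hat Y'\ge\sum_{j\in J}w_j(1-y_j)-\hat Y\ge W-2\hat Y\ge\ell' .$$
After $t_1$, we have $\hat Y'\ge-\hat Y$. Hence $\hat Y\ge\ell$ on $[0,T]$.

The sweep thus maps $\{Y\ge\ell-\zeta\}$ into $\{Y\ge\ell\}$, from any clean state, and there is an MFE with $Y\ge\ell$. Playing such an MFE in every window gives a clean run in which $Y\not\to0$. ∎

## Appendix E: Proof of Corollary 1

We first show that there is a path $\ell\ge0$, not identically zero, such that the clean sweep maps $\{Y\ge\ell-\zeta\}$ into $\{Y\ge\ell\}$ for all small $\zeta$. Under the hypotheses of Theorem 2(2), this was shown in Appendix D.

In the single-class case, take the padded pair of Appendix C for a parameter $C''\in(C^*,C)$, and let $\ell=\underline\rho/C$. Let $\rho^\zeta$ be the output of the sweep for the input $(\underline\rho-C\zeta)_+$.

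The difference $d=\rho^0-\underline\rho$ has $d(0)=0$. It has $d'(0)>0$, since $C>C''$ and $v(0,\underline r)\ge v_1>0$ at $t=0$. It also satisfies $d'\ge-Bd$ for some constant $B$. So $d>0$ on $(0,T]$. As $\zeta\to0$, $\rho^\zeta\to\rho^0$ in $C^1$, and hence $\rho^\zeta\ge\underline\rho$ for small $\zeta$. The single-class sweep preserves order, so the claim follows.

Next, by (4)–(6), an input $Y\le\zeta$ gives an output that is $O(\zeta^2)$. Fix $\zeta<\frac12\max\ell$ so small that the claim holds and this output is at most $\zeta/2$.

Let $\lambda=\max_j\lambda_j$. By (1) and Gronwall's inequality, any controls give $m_j^E+m_j^I\le B'\lambda$ on $[0,T]$, for a constant $B'$. By Proposition 1 and Gronwall's inequality again, on inputs with $\Theta\le B'\lambda$ the output $Y$ of the full sweep is within $O(\lambda)$ of the clean one. For small $\lambda$, the full sweep therefore preserves both
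$$\{\Theta\le B'\lambda,\ Y\le\zeta\}\qquad\text{and}\qquad\{\Theta\le B'\lambda,\ Y\ge\ell-\zeta\}.$$
These sets are disjoint, and each contains an MFE. ∎

## Appendix F: Proof of Theorem 3

Since $\beta^E=0$, we have $u^E=u^L$. Put $Z=u^S-u^L$ and $U=u^I-u^S$. Write $Q_T-Q=q+\sigma e$, where
$$q=k+1-L(k\eta+1)-F,\qquad e=L\kappa\delta+F .$$
The cost $f(\sigma)=(q+\sigma e)^2$ and its derivative are bounded by a constant $B$ that does not depend on $c$. Let
$$h=\min_\sigma\{f(\sigma)-\sigma(R+L)Z+(1-\sigma)RU\}.$$
Then $-Z'=h-\mu Z$ and $-U'=c-\nu U-h$.

Let $s$ be the time remaining in the current window, and let $a=\nu+K_{\max}+1$. Since $h\le B+RU$, for $c\ge B$ we obtain
$$U\ge(c-B)\,\frac{1-e^{-as}}a\ge0 .$$
It follows that $Z\ge0$ and
$$-Z'\ge\min_\sigma f-(R+L+\mu)Z .\tag{12}$$

Bernoulli's inequality gives $R+L\ge1$. So the best response is $\sigma=1$ whenever
$$\max_\sigma f'(\sigma)<Z+RU .\tag{13}$$
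By (1), $D'\ge-D$ at all times, and $D'\ge1-\Theta-2D$ when every class plays $\sigma=1$.

*During the attack.* Here $R\ge\lambda_j>0$. As $c_0\to\infty$, condition (13) therefore holds outside a final part of each window whose length tends to zero. Hence, uniformly over runs, $\Theta=o(1)$ on $[0,nT]$, and
$$D(nT)\ge\tfrac12(1-e^{-1})-o(1)>\tfrac14 .$$

*After the attack.* Consider a window, with time measured from its start, in which $D(0)\ge\frac14$ and $\Theta(0)\le\varepsilon$. Since $\Theta'\le K_{\max}\Theta$, we have $\Theta=O(\varepsilon)$ throughout. For small $\varepsilon$,
$$kD\le q\le kD+O(\varepsilon),\qquad 0<e\le k/K,\qquad R+L+\mu\le2+O(\varepsilon).$$

Let $s_0=11/K\le0.11$. Take $t\le T-s_0$ with $D=D(t)\ge\frac14$. By (12) and $D(t+z)\ge De^{-z}$,
$$Z(t)\ge k^2D^2\int_0^{s_0}e^{-(4+O(\varepsilon))z}\,dz\ge\big(8.58-O(\varepsilon)\big)\frac{k^2D^2}K,$$
where we used $\int_0^{s_0}e^{-4z}dz\ge s_0(1-2s_0)$. In contrast,
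$$\max_\sigma f'=2e(q+e)\le\frac{2k^2D^2}K\Big(\frac1D+\frac1{KD^2}+O(\varepsilon)\Big)\le\big(8.32+O(\varepsilon)\big)\frac{k^2D^2}K .$$
So (13) holds for every class at $t$ and, by continuity, near $t$. Since $D'>0$ when $D$ is near $\frac14$ and all classes inspect, we conclude that $D\ge\frac14$ and $\sigma_j=1$ throughout $[0,T-s_0]$.

Because $T\ge2s_0$, on the rest of the window we have
$$D\ge e^{-s_0}\Big(\tfrac12-\tfrac14e^{-2s_0}-O(\varepsilon)\Big)>\tfrac14$$
for small $\varepsilon$. The last step uses $2-e^{-2s_0}>e^{s_0}$, which holds on $(0,0.11]$ by concavity.

Finally, new infections occur only during the last $s_0$ units of time. Hence
$$\Theta(T)\le\Theta(0)\,e^{K_{\max}s_0-\nu_{\min}T},$$
and the exponent is negative by assumption. The next window therefore starts with $D\ge\frac14$ and $\Theta\le\varepsilon$. Induction completes the proof. ∎
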